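# Spectral Norm Oracle Inequalities for Factorisable Tail Event Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chao, Härdle and Yuan (2015) estimate a $p\times m$ matrix of quantile regression coefficients of rank $r$ by nuclear norm penalization. They bound the Frobenius error by a multiple of $\sqrt r\,\epsilon$, where $\epsilon=\sqrt{(p+m)/n}$. We strengthen this to bounds on the spectral norm. We keep their model of conditionally independent responses, well-conditioned covariates, and Lipschitz conditional densities bounded below at the quantile. Let the covariates be sub-Gaussian. If $\epsilon$ is small and the Hessians of the $m$ regressions are proportional, their estimator has spectral error $O(\epsilon+\sqrt r\,\epsilon^2\sqrt{\log(1/\epsilon)})$. Without proportionality its error can be of order $\sqrt r\,\epsilon$. A corrected estimator needs no proportionality: if $\eta=\sqrt{(p+\log m)/n}$ is small, its error in every Schatten $q$-norm is $O(r^{1/q}\epsilon+\sqrt r\,\epsilon\eta)$. This rate is minimax optimal when the first term dominates, and optimal up to a factor $\log n$ when $m=O(p)$.

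**Keywords:** Multivariate quantile regression, nuclear norm, spectral norm, Schatten norm, minimax rate, multi-task learning.

**JEL:** C13, C21, C38, C55.

## 1. Introduction

Factor models for conditional quantiles summarize the tails of many variables by a few curves. In the method of Chao, Härdle and Yuan (2015), henceforth CHY, factors and loadings are read off the singular value decomposition of an estimated coefficient matrix. Their two applications show what is asked of the estimate:

- Financial risk: firms are compared through their loadings on the leading factors of the 1% quantile of returns.
- Temperature: weather stations are classified through their loadings on the leading factor curves of each tail.

The accuracy of singular values and singular vectors is controlled by the *spectral* norm of the estimation error. The main result of CHY (Theorem 4.1 and Corollary 4.1) concerns other norms. For $n$ observations and a $p\times m$ matrix $\mathbf\Gamma$ of rank $r$, it gives
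$$\|\widehat{\mathbf\Gamma}-\mathbf\Gamma\|_{\rm F}\lesssim\sqrt r\,\epsilon,\qquad \|\widehat{\mathbf\Gamma}-\mathbf\Gamma\|_*\lesssim r\epsilon,\qquad \epsilon=\sqrt{(p+m)/n},\tag{1.1}$$
and the corresponding prediction bound. Its growth condition forces $r(p+m)\lesssim n$ (Remark 4.1).

The spectral bound implied by (1.1) is $\sqrt r\,\epsilon$. In Gaussian mean regression, least squares has spectral error of order $\epsilon$ whatever the rank. We study when the factor $\sqrt r$ can also be removed for quantiles.

All results use the sampling, covariance and density assumptions of CHY. They are as follows.

1. We prove a spectral norm bound for the estimator of CHY, together with (1.1), under a third-moment growth condition that does not involve $r$ (Theorem 4.1). For sub-Gaussian covariates, proportional Hessians and small $\epsilon$, the bound is $\epsilon+\sqrt r\,\epsilon^2\sqrt{\log(1/\epsilon)}$.
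2. In an example with non-proportional Hessians, the same estimator has spectral error of order $\sqrt r\,\epsilon$ (Proposition 4.1).
3. For sub-Gaussian covariates and $p+\log m\le cn$, a corrected estimator has Schatten $q$-norm error at most of order $r^{1/q}\epsilon+\epsilon\sqrt{r(p+\log m)/n}$ for all $q\in[1,\infty]$ (Theorem 4.2). If also $r(p+\log m)\lesssim n$, which the growth condition of CHY implies, its spectral error is $O(\epsilon)$. This gains the full factor $\sqrt r$.
4. For $p\le n$ and large $n$, every estimator has worst-case error at least of order $r^{1/q}\epsilon+(\sqrt r\,p+r\sqrt m)/(n\log n)$ (Theorem 5.1). So the rank cannot be removed from the spectral rate in general.

### 1.1. Related work

The closest work is CHY and its journal version, Chao et al. (2021). The latter allows for optimization error, has an extra logarithmic factor, and bounds the errors of factors and loadings through the Frobenius error. Both adapt the convexity argument of Belloni and Chernozhukov (2011), as does our Lemma 4.1. Alquier et al. (2019) treat regularized Lipschitz losses in general, with Schatten norm bounds for $q\le2$. We know of no earlier spectral bound for multivariate quantile regression that improves on the Frobenius bound.

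For the mean, low-rank estimation is studied by Bunea et al. (2011), Negahban and Wainwright (2011) and Koltchinskii et al. (2011). Bounding the rank of an estimator through its optimality conditions is a standard device in this literature. Spectral and Schatten norm rates in mean models are given by Lounici (2011), Xia (2014) and Ma and Wu (2015).

The difficulty for quantiles is that the score is discontinuous and must be evaluated at the estimator. We handle this by an exact change of measure (Lemma 4.2). It uses the fact that a quantile fit does not change when observations move without crossing it. This invariance underlies the finite-sample density of Koenker and Bassett (1978), which Portnoy (2012) used for refined approximations. The change of measure is analogous to the one for stopping sets in Zuyev (1999). The overfitting bias of a single quantile regression is studied by Bai et al. (2021), Franguridi et al. (2021) and Gibbs et al. (2025).

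Our correction is a one-step estimator (Bickel; 1975) with the kernel Hessian of Powell (1991). The lower bound combines Assouad's method with an oscillating perturbation of the kind used in deconvolution (Fan; 1991).

### 1.2. Organization of the paper

Section 2 recalls the model and the penalized estimator. Section 3 describes the correction. Section 4 contains the upper bounds and Section 5 the lower bound. The lemmas are proved in the supplement, which also states the standard tools (T1)–(T7).

### 1.3. Notations

A matrix $\mathbf A$ has columns $\mathbf A_{*j}$ and singular values $\sigma_1(\mathbf A)\ge\sigma_2(\mathbf A)\ge\cdots$. The Schatten norm $\|\mathbf A\|_{S_q}$ is the $\ell_q$ norm of the singular values. For $q=1,2,\infty$ we write $\|\mathbf A\|_*$, $\|\mathbf A\|_{\rm F}$ and $\|\mathbf A\|$. We also use the norms
$$\|\mathbf A\|_{(k)}=\Big\{\sum_{l\le k}\sigma_l(\mathbf A)^2\Big\}^{1/2}=\max\{\langle\mathbf A,\mathbf B\rangle:\operatorname{rank}\mathbf B\le k,\ \|\mathbf B\|_{\rm F}=1\}.$$
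Coordinate vectors are $\mathbf e_j$. The standard normal density is $\varphi$, and its $\tau$-quantile is $z_\tau$. Throughout,
$$d=p+m,\qquad\epsilon=\sqrt{d/n},\qquad\eta=\sqrt{(p+\log m)/n}.$$
The sub-Gaussian norm is $\|\xi\|_{\psi_2}=\sup_{l\ge1}l^{-1/2}(\mathbb E|\xi|^l)^{1/l}$.

## 2. Factorisable multivariate quantile regression

Fix $\tau\in(0,1)$. We observe $(X_i,Y_i)\in\mathbb R^{p+m}$, $i\le n$, and write $\mathbf X$ for the $n\times p$ design matrix. Let $F_j(\cdot|x)$ be the conditional distribution function of the $j$th response. The model is
$$F_j(x^\top\mathbf\Gamma_{*j}\,|\,x)=\tau\quad(j\le m),\qquad\operatorname{rank}\mathbf\Gamma\le r,\tag{2.1}$$
where $r\ge1$.

Suppose the rank equals $r$. The loadings are then the $r$ leading right singular vectors $\mathbf V$ of $\mathbf\Gamma$. For any estimate $\widetilde{\mathbf\Gamma}$ with loadings $\widetilde{\mathbf V}$, Weyl's inequality gives
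$$\sigma_r(\mathbf\Gamma)\,\|\mathbf V^\top(\mathbf I-\widetilde{\mathbf V}\widetilde{\mathbf V}^\top)\|\le\|\widetilde{\mathbf\Gamma}-\mathbf\Gamma\|+\sigma_{r+1}(\widetilde{\mathbf\Gamma})\le2\|\widetilde{\mathbf\Gamma}-\mathbf\Gamma\|.$$
A gain in spectral norm therefore lowers, by the same factor, the signal strength that suffices to recover the loading space.

With $\rho_\tau(u)=u(\tau-\mathbf 1\{u\le0\})$, the estimator of CHY is
$$\widehat{\mathbf\Gamma}=\arg\min_{\mathbf S}\Big\{(mn)^{-1}\sum_{i,j}\rho_\tau(Y_{ij}-X_i^\top\mathbf S_{*j})+\lambda\|\mathbf S\|_*\Big\}.\tag{2.2}$$
If there are several minimizers, we take the one of least Frobenius norm. We set
$$\mu=m\lambda=A_1\bar\sigma\epsilon,\qquad A_1\ge8\text{ fixed},\tag{2.3}$$
with $\bar\sigma$ from Assumption 4.2 below. Up to the numerical constant, this is the choice (4.13) of CHY.

Write $\widehat{\mathbf\Delta}=\widehat{\mathbf\Gamma}-\mathbf\Gamma$, $\hat r=\operatorname{rank}\widehat{\mathbf\Gamma}$ and $\theta_{ij}=X_i^\top\widehat{\mathbf\Gamma}_{*j}$. Let $h=\{(i,j):Y_{ij}=\theta_{ij}\}$ be the set of interpolated entries.

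By the optimality conditions, there are $w_{ij}\in[0,1]$, equal to $\mathbf 1\{Y_{ij}<\theta_{ij}\}$ off $h$, and a subgradient $\mathbf Z$ of the nuclear norm at $\widehat{\mathbf\Gamma}$, such that
$$\mathbf M+\mathbf R+\mu\mathbf Z=0,\tag{2.4}$$
where
$$\mathbf M_{*j}=\frac1n\sum_iX_i\{F_j(\theta_{ij}|X_i)-\tau\},\qquad\mathbf R_{*j}=\frac1n\sum_iX_i\{w_{ij}-F_j(\theta_{ij}|X_i)\}.$$
Here $\|\mathbf Z\|\le1$, $\langle\mathbf Z,\widehat{\mathbf\Gamma}\rangle=\|\widehat{\mathbf\Gamma}\|_*$, and at least $\hat r$ singular values of $\mathbf Z$ equal one.

## 3. Computation of a corrected estimator

The term $\mu\mathbf Z$ in (2.4) has spectral norm $O(\epsilon)$. On its way to $\widehat{\mathbf\Delta}$, however, each of its columns is multiplied by a different inverse Hessian, and this can align the columns. A Newton step removes that bias. Thresholding then restores low rank.

Let $S_\vartheta$ replace each singular value $\sigma$ by $(\sigma-\vartheta)_+$. It is the proximity operator of $\vartheta\|\cdot\|_*$, so it is 1-Lipschitz in Frobenius norm. To simplify notation, the algorithm uses three blocks $\mathcal B_1,\mathcal B_2,\mathcal B_3$ of $n$ observations each. This affects only constants.

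**Algorithm 1.**

1. Let $m_0=\min\{m,p+\lceil2\log m\rceil\}$. Partition the responses into groups of sizes $m_g\in[m_0,2m_0]$, and put $\epsilon_g=\sqrt{(p+m_g)/n}$.
2. For each group, compute (2.2)–(2.3) on $\mathcal B_1$, with $m_g,\epsilon_g$ in place of $m,\epsilon$. Call the resulting columns $\widehat{\mathbf\Gamma}_{*j}$.
3. For each $j$ in group $g$, compute
$$\widehat{\mathbf J}_j=\frac1{2n\epsilon_g}\sum_{i\in\mathcal B_2}\mathbf 1\{|Y_{ij}-X_i^\top\widehat{\mathbf\Gamma}_{*j}|\le\epsilon_g\}X_iX_i^\top,$$
$$g_j=\frac1n\sum_{i\in\mathcal B_3}X_i\big(\mathbf 1\{Y_{ij}\le X_i^\top\widehat{\mathbf\Gamma}_{*j}\}-\tau\big).$$
4. Set $\mathbf\Gamma^\sharp_{*j}=\widehat{\mathbf\Gamma}_{*j}-\widehat{\mathbf J}_j^{-1}g_j$, using the pseudo-inverse if necessary.
5. Output $\check{\mathbf\Gamma}=S_\vartheta(\mathbf\Gamma^\sharp)$ with $\vartheta=A_2\epsilon$.

The only optimization problems are those of step 2. Neither the rank nor the norm index $q$ is an input.

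## 4. Oracle inequalities

The first three assumptions follow from Assumptions 4.1–4.3 of CHY. As in their proofs, $\mathbf\Sigma$ is the second moment matrix.

**Assumption 4.1** (Sampling). The observations are i.i.d. copies of $(X,Y)$ satisfying (2.1). Given $X$, the components of $Y$ are independent.

**Assumption 4.2** (Covariates). The eigenvalues of $\mathbf\Sigma=\mathbb EXX^\top$ lie in $[\underline\sigma^2,\bar\sigma^2]$, where $\underline\sigma>0$. Moreover, $\mathbb P(\|\mathbf X\|\le\bar\sigma\sqrt n)\ge1-\gamma_n$.

**Assumption 4.3** (Densities). The conditional densities $f_j(\cdot|x)$ are $\bar f'$-Lipschitz on $\mathbb R$, and $f_j(x):=f_j(x^\top\mathbf\Gamma_{*j}|x)\ge\underline f>0$.

Such densities are bounded by $\bar f=(\bar f')^{1/2}$. The next assumption is used only where it is named.

**Assumption 4.4** (Sub-Gaussian design). $\|u^\top X\|_{\psi_2}\le K$ for all unit vectors $u$, and $\bar\sigma$ is chosen so that $\bar\sigma^2\ge2\|\mathbf\Sigma\|$.

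Positive constants $c,C,C_1,\dots$ depend only on $\underline\sigma,\bar\sigma,\underline f,\bar f'$ and $A_1$, and on $K$ when Assumption 4.4 is in force. They do not depend on
$$K_3=\sup_{\|u\|_2=1}\mathbb E|u^\top X|^3\ \ge\ \underline\sigma^3 .$$
Under Assumption 4.4 we have $K_3\le C$, and (T5) allows $\gamma_n=2e^{-2d}$ when $\epsilon\le c$.

Define the Hessians $\mathbf H_j=n^{-1}\sum_if_j(X_i)X_iX_i^\top$ and $\mathbf J_j=\mathbb E\mathbf H_j$. Let $\mathcal H(\mathbf\Delta)$ be the matrix with columns $\mathbf H_j\mathbf\Delta_{*j}$. Two quantities enter our bound:
$$\zeta=n^{-1/2}\max_{|I|\le d}\|\mathbf X_I\|,\qquad\omega=\max_{j\le m}\ \min_{\alpha\ge\underline f/\bar f}\|\mathbf H_j-\alpha\mathbf H_1\|,$$
where $\mathbf X_I$ consists of the rows indexed by $I$.

The first measures how much of the design $d$ rows can carry, and $\zeta\le\|\mathbf X\|/\sqrt n$. The second measures how far the Hessians are from being proportional. For example, $\omega=0$ if $Y_j=X^\top\mathbf\Gamma_{*j}+s(X)\xi_j$ with $s>0$ and errors $\xi_j$ independent of $X$. The law of $\xi_j$ may depend on $j$.

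### 4.1. The penalized estimator

The first lemma localizes every column of the error.

**LEMMA 4.1.** Let Assumptions 4.1–4.3 hold and $K_3\epsilon\le c$. With probability at least $1-\gamma_n-4e^{-2d}$, the eigenvalues of $\mathbf X^\top\mathbf X/n$ lie in $[\underline\sigma^2/2,\bar\sigma^2]$, and
$$\max_j\|\widehat{\mathbf\Delta}_{*j}\|_2\le C\epsilon,\qquad\|\widehat{\mathbf\Delta}\|_{\rm F}\le C\sqrt r\,\epsilon,\qquad\|\widehat{\mathbf\Delta}\|_*\le Cr\epsilon.$$

The next lemma is the main tool. Although the fitted values depend on all the data, $\mathbf R$ obeys Hoeffding's inequality as if they were fixed, apart from the interpolated entries.

**LEMMA 4.2.** Let Assumptions 4.1 and 4.3 hold, and fix $\mathbf B\in\mathbb R^{p\times m}$ and $x>0$. Conditionally on $\mathbf X$, with probability at least $1-e^{-x}$,
$$n\langle\mathbf R,\mathbf B\rangle\le\|\mathbf{XB}\|_{\rm F}\sqrt{x/2}+\sum_{(i,j)\in h}|(\mathbf{XB})_{ij}|.$$

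A fit of low rank interpolates few entries, which leads to the following bounds.

**LEMMA 4.3.** Let Assumptions 4.1 and 4.3 hold.

(i) Almost surely, $n^{-1}\sum_{(i,j)\in h}|(\mathbf{XB})_{ij}|\le\sqrt{\hat r}\,\epsilon\zeta\|\mathbf B\|_{\rm F}$ for all $\mathbf B$.

(ii) If $\|\mathbf X\|\le\bar\sigma\sqrt n$, then with conditional probability at least $1-e^{-2d}$,
$$\|\mathbf R\|_{(k)}\le\epsilon\big(4\bar\sigma\sqrt k+2\zeta\sqrt{\hat r}\big)\qquad\text{for all }k\le p\wedge m.$$

**THEOREM 4.1.** Let Assumptions 4.1–4.3 hold, choose $\lambda$ by (2.3), and suppose $K_3\epsilon\le c$. With probability at least $1-\gamma_n-e^{-d}$,
$$\|\widehat{\mathbf\Delta}\|_{\rm F}\le C\sqrt r\,\epsilon,\qquad\|\widehat{\mathbf\Delta}\|_*\le Cr\epsilon,\qquad\hat r\le Cr,\tag{4.1}$$
$$\|\mathcal H(\widehat{\mathbf\Delta})\|\le C\epsilon(1+\sqrt r\,\zeta),\tag{4.2}$$
$$\|\widehat{\mathbf\Delta}\|\le C\epsilon\{1+\sqrt r\,(\zeta+\omega)\}.\tag{4.3}$$

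*Proof of Theorem 4.1.* We work on the events of Lemmas 4.1 and 4.3. Since $5e^{-2d}\le e^{-d}$, their intersection has the stated probability. The first two bounds in (4.1) are part of Lemma 4.1.

For the rank, note that $\|\mathbf M\|_{\rm F}\le\bar f\bar\sigma^2\|\widehat{\mathbf\Delta}\|_{\rm F}$ and $\zeta\le\bar\sigma$. If $\hat r\ge1$, then (2.4) and Lemma 4.3 (ii) give
$$A_1\bar\sigma\epsilon\sqrt{\hat r}=\|\mu\mathbf Z\|_{(\hat r)}\le\|\mathbf R\|_{(\hat r)}+\|\mathbf M\|_{\rm F}\le6\bar\sigma\epsilon\sqrt{\hat r}+C\sqrt r\,\epsilon.$$
As $A_1\ge8$, we obtain $\hat r\le Cr$.

Next we linearize $\mathbf M$. Fix $j$, and let $t_j=\|\widehat{\mathbf\Delta}_{*j}\|_2$ and $s_i=X_i^\top\widehat{\mathbf\Delta}_{*j}$. Assumption 4.3 gives
$$|F_j(\theta_{ij}|X_i)-\tau-f_j(X_i)s_i|\le C\min(|s_i|,s_i^2).$$
The $d$ largest values of $s_i^2$ sum to at most $n\zeta^2t_j^2$. Each remaining value is therefore at most $n\zeta^2t_j^2/d$, which is at most $C\zeta^2$ because $t_j\le C\epsilon$. Hence
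$$n^{-1}\sum_i\min(s_i^2,s_i^4)\le\zeta^2t_j^2+C\zeta^2\bar\sigma^2t_j^2.$$
Using $\|\mathbf X\|\le\bar\sigma\sqrt n$ and summing over $j$, we get
$$\|\mathbf M-\mathcal H(\widehat{\mathbf\Delta})\|_{\rm F}\le C\zeta\|\widehat{\mathbf\Delta}\|_{\rm F}\le C\sqrt r\,\epsilon\zeta.\tag{4.4}$$
By (2.4) and Lemma 4.3 (ii) with $k=1$, we have $\|\mathbf M\|\le\mu+\|\mathbf R\|\le C\epsilon(1+\sqrt r\,\zeta)$. Together with (4.4), this proves (4.2).

Finally, let $\alpha_j$ attain the minima in the definition of $\omega$. Then
$$\|\mathbf H_1\widehat{\mathbf\Delta}\operatorname{diag}(\alpha_j)-\mathcal H(\widehat{\mathbf\Delta})\|_{\rm F}\le\omega\|\widehat{\mathbf\Delta}\|_{\rm F}.$$
Since $\mathbf H_1\succeq(\underline f\,\underline\sigma^2/2)\mathbf I$ and $\alpha_j\ge\underline f/\bar f$, (4.3) follows. $\square$

**COROLLARY 4.1.** Let Assumptions 4.1–4.4 hold, choose $\lambda$ by (2.3), and let $\epsilon\le c$. If $\mathbf J_1,\dots,\mathbf J_m$ are proportional, then with probability at least $1-Ce^{-d}$,
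$$\|\widehat{\mathbf\Gamma}-\mathbf\Gamma\|\le C\big\{\epsilon+\sqrt r\,\epsilon^2\sqrt{\log(1/\epsilon)}\big\}.$$

*Proof of Corollary 4.1.* There are at most $(e/\epsilon^2)^d$ sets of $d$ rows. Apply (T5) to each of them with $x=d+d\log(e/\epsilon^2)$, and to each $\mathbf H_j$ with $x=2d$. With probability at least $1-Ce^{-d}$, and without using proportionality,
$$\zeta\le C\epsilon\sqrt{\log(1/\epsilon)},\qquad\max_j\|\mathbf H_j-\mathbf J_j\|\le C\epsilon.\tag{4.5}$$
If $\mathbf J_j=\alpha_j\mathbf J_1$, then $\underline f/\bar f\le\alpha_j\le\bar f/\underline f$, so $\omega\le C\epsilon$. Now apply (4.3). $\square$

The term $\omega$ cannot be dropped from (4.3).

**PROPOSITION 4.1.** Let $X=(1,X^{(2)},\dots,X^{(p)})^\top$, where the $X^{(l)}$ are independent symmetric signs. Let the $\xi_j\sim N(-z_\tau,1)$ be independent of each other and of $X$. For $r\le(p-1)\wedge m$, set
$$Y_j=X^{(j+1)}+\frac{\xi_j}{1+X^{(j+1)}/2}\quad(j\le r),\qquad Y_j=\xi_j\quad(j>r).$$
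Assumptions 4.1–4.4 hold with constants depending only on $\tau$. If $r\ge C$, $\epsilon\le c$ and $\lambda$ is given by (2.3), then $\|\widehat{\mathbf\Gamma}-\mathbf\Gamma\|\ge c\sqrt r\,\epsilon$ with probability at least $1-Ce^{-d}$.

*Proof of Proposition 4.1.* The assumptions are immediate, with $\mathbf\Sigma=\mathbf I$. For $j\le r$ we have $\mathbf\Gamma_{*j}=\mathbf e_{j+1}$ and $f_j(x)=\varphi(z_\tau)(1+x_{j+1}/2)$. Hence
$$\mathbf J_j=\varphi(z_\tau)\{\mathbf I+(\mathbf e_1\mathbf e_{j+1}^\top+\mathbf e_{j+1}\mathbf e_1^\top)/2\}.$$
Let $\mathbf B_{*j}=r^{-1/2}\mathbf J_j^{-1}\mathbf e_1$ for $j\le r$, and $\mathbf B_{*j}=0$ otherwise. Then $\|\mathbf B\|_{\rm F}\le C$ and $-\langle\mathbf B,\mathbf\Gamma\rangle=2\sqrt r/\{3\varphi(z_\tau)\}$.

Work on the event used for Theorem 4.1 and on (4.5). We have $\langle\mathbf Z,\mathbf\Gamma\rangle=\|\widehat{\mathbf\Gamma}\|_*-\langle\mathbf Z,\widehat{\mathbf\Delta}\rangle\ge r-2\|\widehat{\mathbf\Delta}\|_*$, so
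$$\sum_{j\le r}\|\mathbf Z_{*j}-\mathbf\Gamma_{*j}\|_2^2\le2(r-\langle\mathbf Z,\mathbf\Gamma\rangle)\le Cr\epsilon.$$
Thus $-\langle\mathbf B,\mathbf Z\rangle\ge c\sqrt r$ for small $\epsilon$.

By Lemma 4.2 with $x=d$ and Lemma 4.3 (i), $\langle\mathbf B,\mathbf R\rangle\le C\epsilon(1+\sqrt r\,\zeta)$ outside an event of probability $e^{-d}$. Now (2.4), (4.4) and (4.5) give
$$\|\widehat{\mathbf\Delta}\|\ge r^{-1/2}\sum_{j\le r}\widehat\Delta_{1j}=\sum_j\mathbf B_{*j}^\top\mathbf J_j\widehat{\mathbf\Delta}_{*j}\ge c\sqrt r\,\epsilon-C\epsilon-C\sqrt r\,\epsilon(\zeta+\epsilon).$$
The first term dominates when $r$ is large and $\epsilon$ is small. $\square$

### 4.2. The corrected estimator

After the Newton step, the error splits into a noise term that is small in spectral norm and a remainder of second order.

**LEMMA 4.4.** Let Assumptions 4.1–4.4 hold and $\epsilon\le c$. Run steps 2–4 of Algorithm 1 with all responses in a single group. With probability at least $1-Ce^{-d}$,
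$$\mathbf\Gamma^\sharp=\mathbf\Gamma+\mathbf N+\mathbf T,\qquad\|\mathbf N\|\le C\epsilon,\qquad\|\mathbf T\|_{\rm F}\le C\sqrt r\,\epsilon^2.$$

**THEOREM 4.2.** Let Assumptions 4.1–4.4 hold and $\eta\le c$. There is a constant $C_2$ such that, for any fixed $A_2\ge2C_2$, the following holds with probability at least $1-Ce^{-p}/m$. The output of Algorithm 1 has rank at most $2r$, and
$$\|\check{\mathbf\Gamma}-\mathbf\Gamma\|_{S_q}\le C\sqrt{\frac{p+m}n}\left\{r^{1/q}+\sqrt{\frac{r(p+\log m)}n}\right\}\quad\text{for all }q\in[1,\infty].\tag{4.6}$$
In (4.6), $C$ also depends on $A_2$.

*Proof of Theorem 4.2.* Each group satisfies (2.1) with rank at most $r$, and $\epsilon_g\le C\eta$. If there is more than one group, then every $m_g\ge p$. Hence $\sum_g\epsilon_g^2\le2\epsilon^2$ in all cases.

Apply Lemma 4.4 to every group. The total failure probability is at most $C\sum_ge^{-p-m_g}\le Ce^{-p}/m$. Joining the groups gives $\mathbf\Gamma^\sharp=\mathbf\Gamma+\mathbf N+\mathbf T$ with
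$$\|\mathbf N\|^2\le\sum_g\|\mathbf N_g\|^2\le C_2^2\epsilon^2,\qquad\|\mathbf T\|_{\rm F}^2\le Cr\sum_g\epsilon_g^4\le Cr\epsilon^2\eta^2.$$
For small $\eta$, Weyl's inequality yields
$$\sigma_{2r+1}(\mathbf\Gamma^\sharp)\le\|\mathbf N\|+\sigma_{r+1}(\mathbf T)\le C_2\epsilon+C\epsilon\eta\le\vartheta.$$
So $\operatorname{rank}\check{\mathbf\Gamma}\le2r$.

Let $\mathbf\Gamma^\circ=S_\vartheta(\mathbf\Gamma+\mathbf N)$. Since $\|\mathbf N\|\le\vartheta$, this matrix has rank at most $r$, and $\|\mathbf\Gamma^\circ-\mathbf\Gamma\|\le2\vartheta$. Therefore $\|\mathbf\Gamma^\circ-\mathbf\Gamma\|_{S_q}\le2(2r)^{1/q}\vartheta$.

The difference $\check{\mathbf\Gamma}-\mathbf\Gamma^\circ$ has rank at most $3r$ and Frobenius norm at most $\|\mathbf T\|_{\rm F}$. For $q\ge2$, its Schatten norm is at most $C\sqrt r\,\epsilon\eta$. For $q<2$, it is at most $(3r)^{1/q-1/2}\|\mathbf T\|_{\rm F}\le Cr^{1/q}\epsilon$. Adding the two parts proves (4.6). $\square$

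**REMARK 4.1.**

1. *Comparison of growth conditions.* With $r=\operatorname{rank}\mathbf\Gamma\ge1$, condition (4.14) of CHY requires $\sqrt{r/m}\,\epsilon\le C\nu$. Their restricted nonlinearity constant is
$$\nu=\frac{3\underline f}{8\bar f'\sqrt m}\inf_{\mathbf\Delta}\frac{(\sum_j\mathbb E|X^\top\mathbf\Delta_{*j}|^2)^{3/2}}{\sum_j\mathbb E|X^\top\mathbf\Delta_{*j}|^3},$$
where the infimum is over the cone $\|\mathbf\Delta''\|_*\le3\|\mathbf\Delta'\|_*$ defined in Section S.2. Let $u_1,v_1$ be leading singular vectors of $\mathbf\Gamma$, and let $u$ be any unit vector. Both matrices $u\mathbf e_1^\top\pm2u_1v_1^\top$ satisfy $\|\mathbf\Delta''\|_*\le1\le\|\mathbf\Delta'\|_*$ and $\|\mathbf\Delta\|_{\rm F}\le3$. By convexity, one of them has denominator at least $\mathbb E|X^\top u|^3$. Thus $\nu\le C/(\sqrt mK_3)$, and their condition forces $K_3\sqrt r\,\epsilon\le C$. Up to the value of the constant, the condition of Theorem 4.1 is weaker by the factor $\sqrt r$.

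2. *Comparison of conclusions.* The bounds (4.1) contain the rates in Corollary 4.1 of CHY, because their prediction norm is at most $\bar\sigma m^{-1/2}\|\cdot\|_{\rm F}$. The spectral bound (4.3) is never of larger order than $\sqrt r\,\epsilon$. It is of smaller order whenever $r\to\infty$ and $\zeta+\omega\to0$.

## 5. Minimax lower bounds

Let $\mathcal P(r)$ consist of the models $Y_j=X^\top\mathbf\Gamma_{*j}+\xi_j$ with $\operatorname{rank}\mathbf\Gamma\le r$, where $X=(1,G^\top)^\top$ and $G\sim N(0,\mathbf I_{p-1})$. The errors are independent of each other and of $X$, and have $\tau$-quantile zero. Their densities are 1-Lipschitz and at least $\varphi(z_\tau)/4$ at zero. These models satisfy Assumptions 4.1–4.4 and have proportional Hessians.

Unknown slopes blur the error density. The next lemma uses this to hide a shift in its quantile.

**LEMMA 5.1.** There are $c_\tau,n_\tau>0$ with the following property. For $n\ge n_\tau$ and integer $k\in[\sqrt n,n]$, there is a 1-Lipschitz density $\varphi_1$, with $\tau$-quantile $z'$, such that:

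(i) $\varphi_1(z')\ge\varphi(z_\tau)/4$ and $|z'-z_\tau|\ge c_\tau k/(n\log n)$.

(ii) Let $\mathbf G$ be an $n\times k$ standard Gaussian matrix, let $\beta\sim N(0,\mathbf I_k/n)$, and let $\xi\in\mathbb R^n$ have i.i.d. entries, all independent. The laws of $(\mathbf G,\mathbf G\beta+\xi)$ under $\xi_i\sim\varphi$ and under $\xi_i\sim\varphi_1$ are within $1/10$ in total variation.

**THEOREM 5.1.** There are $c_\tau,n_\tau>0$ such that, for $n\ge n_\tau$, $p\le n$, $1\le r\le p\wedge m$ and $q\in[1,\infty]$,
$$\inf_{\widetilde{\mathbf\Gamma}}\sup_{\mathcal P(r)}\mathbb P\left[\|\widetilde{\mathbf\Gamma}-\mathbf\Gamma\|_{S_q}\ge c_\tau\Big\{r^{1/q}\sqrt{\frac{p+m}n}+\frac{\sqrt r\,p+r\sqrt m}{n\log n}\Big\}\right]\ge\frac13.$$

*Proof of Theorem 5.1.* It suffices to prove the bound for each of the three terms separately.

For the first term, take $N(-z_\tau,1)$ errors. Give i.i.d. $N(0,1/n)$ priors to the entries in the first $r$ rows of $\mathbf\Gamma$ if $m\ge p$, and in the first $r$ columns otherwise. Set the other entries to zero.

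By (T7), $\|\mathbf X\|^2\le10n$ with probability at least $1-e^{-n/2}$. On this event, the posterior of the random block is Gaussian with covariance at least $\mathbf I/(11n)$. Let $\mathbf\Xi$ be a standard Gaussian matrix of the same shape as the block. By Anderson's inequality, any $S_q$-ball of radius $t$ has posterior probability at most $\mathbb P(\|\mathbf\Xi\|_{S_q}\le t\sqrt{11n})$.

Put $D=p\vee m$. With probability at least $0.8$, we have both $\|\mathbf\Xi\|_{\rm F}^2\ge crD$ and $\|\mathbf\Xi\|\le20\sqrt D$. Hölder's inequality then gives
$$\|\mathbf\Xi\|_{S_q}\ge r^{1/q-1}\|\mathbf\Xi\|_{\rm F}^2/\|\mathbf\Xi\|\ge cr^{1/q}\sqrt D.$$
This proves the bound for the first term.

For the other two terms, take $(k,l)=(p-1,r)$ and $(k,l)=(r-1,m)$. The term in question is $\sqrt l\,(k+1)/(n\log n)$. If $k<\sqrt n$, it is at most $2\epsilon$ and is already covered. So let $k\ge\sqrt n$.

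Independently for each $j\le l$, draw $\beta_j\sim N(0,\mathbf I_k/n)$ and a fair bit. Generate response $j$ as in Lemma 5.1 from the first $k$ Gaussian covariates, with the bit selecting $\varphi$ or $\varphi_1$. Then $\Gamma_{1j}$ equals $z_\tau$ or $z'$ according to the bit. For $j>l$, take $\mathbf\Gamma_{*j}=0$ and $N(-z_\tau,1)$ errors. The matrix has at most $r$ nonzero columns or at most $r$ nonzero rows, so the model lies in $\mathcal P(r)$.

Guess bit $j$ by rounding $\widetilde\Gamma_{1j}$ to the nearer of $z_\tau$ and $z'$. Given the design, the other responses are independent of this bit and of response $j$. By Lemma 5.1, each guess is wrong with probability at least $0.45$. Hence at least $l/10$ guesses are wrong with probability at least $0.35/0.9>1/3$. On that event, the first row of the error gives
$$\|\widetilde{\mathbf\Gamma}-\mathbf\Gamma\|_{S_q}\ge\sqrt{l/10}\;|z'-z_\tau|/2\ge c_\tau\sqrt l\,(k+1)/(n\log n).\qquad\square$$

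**REMARK 5.1.** Consider the class given by Assumptions 4.1–4.4, with fixed constants for which it contains $\mathcal P(r)$. Let $\eta\le c$, and let $n$ and $p+m$ be large.

1. If $r^{1-2/q}(p+\log m)\lesssim n$, Theorems 4.2 and 5.1 show that the minimax rate in $S_q$ is $r^{1/q}\epsilon$, with no logarithmic loss.

2. If $m\lesssim p$, then for every rank the minimax rate lies between
$$r^{1/q}\sqrt{\frac pn}+\frac{\sqrt r\,p}{n\log n}\qquad\text{and}\qquad r^{1/q}\sqrt{\frac pn}+\frac{\sqrt r\,p}n.$$
The two theorems also agree up to a factor $\log n$ when $r\asymp p$ and $\log m\lesssim p$.

3. For $p=m=r\asymp n^{3/4}$, least squares estimates a Gaussian mean regression matrix with spectral error $O(n^{-1/8})$. For quantiles, every estimator has worst-case spectral error at least of order $n^{1/8}/\log n$. The agreement between mean and quantile rates observed by CHY therefore does not extend to the spectral norm.

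4. We do not close the logarithmic gap in item 2. When $m\gg p\gg r$ and $rp\gg n$, the upper and lower bounds can differ by a polynomial factor, and the exact rate there remains open.

## References

Alquier, P., Cottet, V. and Lecué, G. (2019). Estimation bounds and sharp oracle inequalities of regularized procedures with Lipschitz loss functions, *Annals of Statistics* **47**: 2117–2144.

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities, *Proceedings of the American Mathematical Society* **6**: 170–176.

Bai, Y., Mei, S., Wang, H. and Xiong, C. (2021). Understanding the under-coverage bias in uncertainty estimation, *Advances in Neural Information Processing Systems* **34**.

Belloni, A. and Chernozhukov, V. (2011). $\ell_1$-penalized quantile regression in high-dimensional sparse models, *Annals of Statistics* **39**: 82–130.

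Bickel, P. J. (1975). One-step Huber estimates in the linear model, *Journal of the American Statistical Association* **70**: 428–434.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*, Oxford University Press.

Buldygin, V. V. and Moskvichova, K. K. (2013). The sub-Gaussian norm of a binary random variable, *Theory of Probability and Mathematical Statistics* **86**: 33–49.

Bunea, F., She, Y. and Wegkamp, M. H. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices, *Annals of Statistics* **39**: 1282–1309.

Candès, E. J. and Plan, Y. (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, *IEEE Transactions on Information Theory* **57**: 2342–2359.

Chao, S.-K., Härdle, W. K. and Yuan, M. (2015). Factorisable sparse tail event curves, SFB 649 Discussion Paper 2015-034.

Chao, S.-K., Härdle, W. K. and Yuan, M. (2021). Factorisable multitask quantile regression, *Econometric Theory* **37**; arXiv:1507.03833.

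Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems, *Annals of Statistics* **19**: 1257–1272.

Franguridi, G., Gafarov, B. and Wüthrich, K. (2021). Conditional quantile estimators: a small sample theory, arXiv:2011.03073.

Gibbs, I., Cherian, J. J. and Candès, E. J. (2025). Correcting the coverage bias of quantile regression, arXiv:2511.00820.

Koenker, R. and Bassett, G. (1978). Regression quantiles, *Econometrica* **46**: 33–50.

Koltchinskii, V., Lounici, K. and Tsybakov, A. B. (2011). Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion, *Annals of Statistics* **39**: 2302–2329.

Lounici, K. (2011). Optimal spectral norm rates for noisy low-rank matrix completion, arXiv preprint.

Ma, Z. and Wu, Y. (2015). Volume ratio, sparsity, and minimaxity under unitarily invariant norms, *IEEE Transactions on Information Theory* **61**: 6939–6956.

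Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling, *Annals of Statistics* **39**: 1069–1097.

Portnoy, S. (2012). Nearly root-$n$ approximation for regression quantile processes, *Annals of Statistics* **40**: 1714–1736.

Powell, J. L. (1991). Estimation of monotonic regression models under quantile restrictions, *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, Cambridge University Press.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices, *Compressed Sensing: Theory and Applications*, Cambridge University Press, pp. 210–268.

Wainwright, M. J. (2019). *High-Dimensional Statistics*, Cambridge University Press.

Xia, D. (2014). Optimal Schatten-$q$ and Ky-Fan-$k$ norm rate of low rank matrix estimation, arXiv:1403.6499.

Zuyev, S. (1999). Stopping sets: Gamma-type results and hitting properties, *Advances in Applied Probability* **31**: 355–366.

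## Supplement

### S.1. Auxiliary results

We use Hoeffding's lemma, symmetrization and contraction (Boucheron et al.; 2013), and the following facts.

**(T1) Spectral norms** (Vershynin; 2012, Section 5.2.2). The unit sphere of $\mathbb R^p$ has a $1/4$-net of size at most $9^p$. The norm $\|\mathbf A\|$ is at most twice the maximum of $u^\top\mathbf Av$ over such nets, or of $|u^\top\mathbf Au|$ if $\mathbf A$ is symmetric. Consequently, suppose a random $p\times m$ matrix satisfies $\mathbb Ee^{tu^\top\mathbf Av}\le e^{t^2s^2/2}$ for all $t$ and all unit $u,v$. Then $\mathbb E\|\mathbf A\|\le Cs\sqrt d$ and $\mathbb P(\|\mathbf A\|>8s\sqrt d)\le e^{-2d}$.

**(T2) Low-rank nets** (Candès and Plan; 2011, Lemma 3.1). The set of $p\times m$ matrices of rank at most $k$ and unit Frobenius norm contains a $1/3$-net of size at most $27^{(d+1)k}$.

**(T3) Suprema.** Let $U=\sup_f\sum_kf_k(\xi_k)$ with independent $\xi_k$. If each $f_k$ has range of length $\ell_{f,k}$ and $\sup_f\sum_k\ell_{f,k}^2\le L^2$, then $\mathbb P(U>\mathbb EU+2L\sqrt x)\le e^{-x}$ (Wainwright; 2019, Theorem 3.26).

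For i.i.d. variables, let $U=\sup_f|n^{-1}\sum_if(\xi_i)-\mathbb Ef|$ with $0\le f\le b$ and $\operatorname{Var}f\le v$. Then $U\le2\mathbb EU+\sqrt{2vx/n}+2bx/n$ with probability at least $1-e^{-x}$ (Bousquet's inequality; Boucheron et al.; 2013, Theorem 12.5).

**(T4) Bernstein's inequality** (Boucheron et al.; 2013, Theorem 2.10). Let $T_i$ be i.i.d. and centered, with $\mathbb E|T_i|^l\le l!\,vb^{l-2}/2$ for $l\ge2$. Then $|n^{-1}\sum_iT_i|\le\sqrt{2vx/n}+bx/n$ with probability at least $1-2e^{-x}$.

**(T5) Second moments** (Vershynin; 2012, Theorem 5.39 and Remark 5.40). Let Assumption 4.4 hold and $0\le w\le C$. For $N$ independent copies of $X$, with probability at least $1-2e^{-x}$,
$$\Big\|\frac1N\sum_{i\le N}w(X_i)X_iX_i^\top-\mathbb Ew(X)XX^\top\Big\|\le C\Big(\sqrt{\frac{p+x}N}+\frac{p+x}N\Big).$$

**(T6) The Kearns–Saul inequality** (see Buldygin and Moskvichova; 2013). If $I$ is Bernoulli with mean $\pi<1/2$, then
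$$\log\mathbb Ee^{t(I-\pi)}\le\frac{t^2}{4\log\{(1-\pi)/\pi\}}.$$

**(T7) Gaussian matrices.** A standard Gaussian $a\times b$ matrix has expected spectral norm at most $\sqrt a+\sqrt b$. Its norm exceeds this value by $t$ with probability at most $e^{-t^2/2}$ (Vershynin; 2012, Section 5.3.1). Among all translates of a symmetric convex set, the centered one has the largest centered Gaussian measure (Anderson; 1955).

### S.2. Proof of Lemma 4.1

Let $\xi_{ij}=Y_{ij}-X_i^\top\mathbf\Gamma_{*j}$, and define
$$D_j(\delta)=\frac1n\sum_i\{\rho_\tau(\xi_{ij}-X_i^\top\delta)-\rho_\tau(\xi_{ij})\},\qquad D(\mathbf\Delta)=\sum_jD_j(\mathbf\Delta_{*j}).$$
Write $\bar D_j$ and $\bar D$ for their expectations given $\mathbf X$. The matrix $\widehat{\mathbf\Delta}$ minimizes $D(\mathbf\Delta)+\mu\|\mathbf\Gamma+\mathbf\Delta\|_*$.

*Curvature.* Put $b=4K_3/\underline\sigma^2$ and $\phi(s)=\min(s^2,b^2)$. For unit $u$,
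$$\mathbb E\phi(X^\top u)\ge\underline\sigma^2-K_3/b=3\underline\sigma^2/4.$$
The function $\phi$ is $2b$-Lipschitz. By symmetrization and contraction, the expected supremum over $u$ of the centered empirical mean is at most $Cb\bar\sigma\epsilon$. Also $\phi\le b^2$ and $\operatorname{Var}\phi(X^\top u)\le b^2\bar\sigma^2$. So (T3) bounds this supremum by $C(b\epsilon+b^2\epsilon^2)$ with probability at least $1-e^{-2d}$. When $K_3\epsilon\le c$, we obtain
$$\inf_{\|u\|_2=1}n^{-1}\sum_i\phi(X_i^\top u)\ge\underline\sigma^2/2.$$
This gives the lower eigenvalue bound. From now on, condition on a design with this property and with $\|\mathbf X\|\le\bar\sigma\sqrt n$.

Let $s_0=\underline f/\bar f'$. Then
$$\mathbb E\{\rho_\tau(\xi_{ij}-s)-\rho_\tau(\xi_{ij})\,|\,X_i\}=\int_0^s\{\mathbb P(\xi_{ij}\le z|X_i)-\tau\}\,dz\ge\frac{\underline f}3\min(s^2,s_0^2).$$
For $|s|\le s_0$ this follows from the Lipschitz bound, and for larger $|s|$ from monotonicity. Hence, with $c_0=\underline f\,\underline\sigma^2/6$,
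$$\bar D_j(\delta)\ge c_0\|\delta\|_2^2\qquad\text{whenever }\|\delta\|_2\le s_0/b.\tag{S.1}$$

*Fluctuation.* Fix $s\ge1$ and $t>0$. Let $U(s,t)$ be the supremum of $\bar D-D$ over $\{\|\mathbf\Delta\|_{\rm F}\le t,\ \|\mathbf\Delta\|_*\le st\}$. Let $\mathbf E$ be an $n\times m$ matrix of independent symmetric signs. Symmetrization, contraction and (T1) give
$$\mathbb EU(s,t)\le Cst\,\mathbb E\|\mathbf X^\top\mathbf E\|/n\le Cst\epsilon.$$
Summand $(i,j)$ has range of length $|X_i^\top\mathbf\Delta_{*j}|/n$, so (T3) applies with $L=\bar\sigma t/\sqrt n$. With probability at least $1-e^{-2d}$,
$$U(s,t)\le C_1st\epsilon.\tag{S.2}$$

*Columns.* Let $t_1=2(C_1\epsilon+\mu)/c_0$. If $K_3\epsilon\le c$, then $t_1\le s_0/b$. Replacing column $j$ of $\widehat{\mathbf\Gamma}$ by $\mathbf\Gamma_{*j}$ changes the nuclear norm by at most $\|\widehat{\mathbf\Delta}_{*j}\|_2$. Optimality therefore gives $D_j(\widehat{\mathbf\Delta}_{*j})\le\mu\|\widehat{\mathbf\Delta}_{*j}\|_2$.

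Suppose $\|\widehat{\mathbf\Delta}_{*j}\|_2>t_1$, and rescale this column to a vector $\delta$ of norm $t_1$. Convexity gives $D_j(\delta)\le\mu t_1$. On the other hand, apply (S.1), and (S.2) with $(s,t)=(1,t_1)$, to $\delta\mathbf e_j^\top$. They give $D_j(\delta)\ge c_0t_1^2-C_1t_1\epsilon>\mu t_1$, a contradiction. So all columns have norm at most $t_1$.

*The whole matrix.* With $W_{ij}=\mathbf 1\{\xi_{ij}\le0\}-\tau$, the matrix $\mathbf X^\top\mathbf W/n$ is a subgradient of $D$ at zero. By Hoeffding's lemma and (T1), its spectral norm is at most $4\bar\sigma\epsilon\le\mu/2$ with probability at least $1-e^{-2d}$.

Let $\mathbf P_1,\mathbf P_2$ project onto the column and row spaces of $\mathbf\Gamma$. Put $\mathbf\Delta''=(\mathbf I-\mathbf P_1)\mathbf\Delta(\mathbf I-\mathbf P_2)$ and $\mathbf\Delta'=\mathbf\Delta-\mathbf\Delta''$. Then
$$-\tfrac\mu2\|\widehat{\mathbf\Delta}\|_*\le D(\widehat{\mathbf\Delta})\le\mu(\|\mathbf\Gamma\|_*-\|\widehat{\mathbf\Gamma}\|_*)\le\mu(\|\widehat{\mathbf\Delta}'\|_*-\|\widehat{\mathbf\Delta}''\|_*).$$
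Thus $\|\widehat{\mathbf\Delta}''\|_*\le3\|\widehat{\mathbf\Delta}'\|_*$. Since $\operatorname{rank}\widehat{\mathbf\Delta}'\le2r$, we get $\|\widehat{\mathbf\Delta}\|_*\le s\|\widehat{\mathbf\Delta}\|_{\rm F}$ with $s=4\sqrt{2r}$.

Let $t_2=st_1$. Suppose $\|\widehat{\mathbf\Delta}\|_{\rm F}>t_2$, and rescale it to a matrix $\mathbf\Delta$ of Frobenius norm $t_2$. Since $D(\widehat{\mathbf\Delta})\le\mu\|\widehat{\mathbf\Delta}\|_*$, convexity gives $D(\mathbf\Delta)\le\mu st_2$. All columns of $\mathbf\Delta$ have norm at most $t_1$. So (S.1) and (S.2) give $D(\mathbf\Delta)\ge c_0t_2^2-C_1st_2\epsilon>\mu st_2$, a contradiction.

Hence $\|\widehat{\mathbf\Delta}\|_{\rm F}\le st_1$ and $\|\widehat{\mathbf\Delta}\|_*\le s^2t_1$. The excluded events have total probability at most $\gamma_n+4e^{-2d}$. $\square$

### S.3. Proof of Lemma 4.2

Fix $\mathbf X$ and index the entries by $k=(i,j)$. The $Y_k$ are independent with continuous distribution functions $F_k$. Regard $\widehat{\mathbf\Gamma}$, $\theta$ and $h$ as functions of the response array $y$. They are Borel: adding $t\|\mathbf S\|_{\rm F}^2$ to (2.2) gives a minimizer that is continuous in the data and converges to $\widehat{\mathbf\Gamma}$ as $t\downarrow0$.

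*Invariance.* Define the cell
$$\mathcal C(y)=\{y':\operatorname{sign}(y'_k-\theta_k(y))=\operatorname{sign}(y_k-\theta_k(y))\text{ for all }k\},$$
where $\operatorname{sign}0=0$. Let $y'\in\mathcal C(y)$. Then $y'_k=y_k$ on $h(y)$. Off $h(y)$, the two residuals have the same strict sign for all $\mathbf S$ near $\widehat{\mathbf\Gamma}(y)$. So the objectives for $y$ and $y'$ differ by a constant on a neighbourhood of $\widehat{\mathbf\Gamma}(y)$.

By convexity, $\widehat{\mathbf\Gamma}(y)$ is a minimizer for $y'$, and the two solution sets agree on that neighbourhood. A local minimizer of the Frobenius norm on a convex set is the global one. Hence $\widehat{\mathbf\Gamma}(y')=\widehat{\mathbf\Gamma}(y)$ and $\mathcal C(y')=\mathcal C(y)$. The cells therefore partition $\mathbb R^{nm}$.

*Change of measure.* For real numbers $a_k$, let
$$M_k(u)=1-u+ue^{a_k},\qquad \ell_k(z)=e^{a_k}/M_k(F_k(z))^2.$$
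Since $F_k(Y_k)$ is uniform, direct integration gives, with $u=F_k(t)$,
$$\mathbb E\,\ell_k(Y_k)\mathbf 1\{Y_k<t\}=\frac{ue^{a_k}}{M_k(u)},\qquad\mathbb E\,\ell_k(Y_k)\mathbf 1\{Y_k>t\}=\frac{1-u}{M_k(u)}.\tag{S.3}$$
In particular, $\mathbb E\,\ell_k(Y_k)=1$. With $u_k=F_k(\theta_k(y))$, define
$$\bar\ell_k(y)=\begin{cases}e^{a_k\mathbf 1\{y_k<\theta_k(y)\}}/M_k(u_k),&k\notin h(y),\\ e^{a_k}/M_k(u_k)^2=\ell_k(y_k),&k\in h(y).\end{cases}$$

Fix an index set $h_0$ and the coordinates $(y_k)_{k\in h_0}$. In the remaining coordinates, the set $\{h(y)=h_0\}$ is a disjoint union of cells. Each is a nonempty open orthant, so there are countably many. On each of them $\prod_k\bar\ell_k$ is constant, and by (S.3) it has the same integral as $\prod_k\ell_k$ under the product law.

Sum over these cells, integrate over $(y_k)_{k\in h_0}$, and sum over $h_0$. This gives the identity
$$\mathbb E\prod_k\bar\ell_k(Y)=\mathbb E\prod_k\ell_k(Y_k)=1.\tag{S.4}$$

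*The tail bound.* Hoeffding's lemma gives $\log M_k(u)\le a_ku+a_k^2/8$. Also $\log M_k(u)\le a_k\vee0$, and $a_k\wedge0\ge a_kw-|a_k|$ for every $w\in[0,1]$. Use the first bound off $h$. On $h$, use each of the two bounds on $\log M_k$ once. For every admissible choice of $(w_k)$, this yields
$$\log\bar\ell_k\ge a_k(w_k-u_k)-a_k^2/8-|a_k|\mathbf 1\{k\in h\}.$$
By (S.4) and Markov's inequality, $\sum_k\log\bar\ell_k\le x$ with probability at least $1-e^{-x}$. The lemma is trivial if $\mathbf{XB}=0$. Otherwise take $a=t\mathbf{XB}$ with $t=\sqrt{8x}/\|\mathbf{XB}\|_{\rm F}$, and divide by $t$. $\square$

### S.4. Proof of Lemma 4.3

(i) Fix $\mathbf X$, an integer $k\ge0$, and a set $h_0$ of more than $kd$ entries. A matrix of rank at most $k$ is a product of a $p\times k$ and a $k\times m$ matrix. So the restrictions to $h_0$ of all $\mathbf{XS}$ with $\operatorname{rank}\mathbf S\le k$ form a polynomial image of $\mathbb R^{kd}$. This image is Lebesgue null in $\mathbb R^{h_0}$.

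The responses have a joint conditional density, so a finite union over $k$ and $h_0$ shows that $|h|\le\hat rd$ almost surely. The same argument for a single column shows that $h_j=\{i:(i,j)\in h\}$ has at most $p$ elements. Therefore
$$\sum_h|(\mathbf{XB})_{ij}|\le\sqrt{|h|}\Big(\sum_j\|\mathbf X_{h_j}\mathbf B_{*j}\|_2^2\Big)^{1/2}\le\sqrt{\hat rdn}\,\zeta\|\mathbf B\|_{\rm F}.$$

(ii) The net in (T2) has at most $e^{5dk}$ elements, since $d\ge2$. Apply Lemma 4.2 to each with $x=8dk$. The total failure probability is at most $\sum_{k\ge1}e^{-3dk}\le e^{-2d}$. By (i), every net point $\mathbf B$ then satisfies
$$\langle\mathbf R,\mathbf B\rangle\le\epsilon(2\bar\sigma\sqrt k+\zeta\sqrt{\hat r}).$$
The difference between a unit matrix of rank at most $k$ and its net point is a sum of two orthogonal matrices of rank at most $k$. Its inner product with $\mathbf R$ is thus at most $(\sqrt2/3)\|\mathbf R\|_{(k)}\le\|\mathbf R\|_{(k)}/2$. Rearranging proves the claim. $\square$

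### S.5. Proof of Lemma 4.4

Condition on $\mathcal B_1$ and work on the event of Lemma 4.1. The vectors $\delta_j=\widehat{\mathbf\Delta}_{*j}$ are then fixed, with $\|\delta_j\|_2\le C\epsilon$ and $\sum_j\|\delta_j\|_2^2\le Cr\epsilon^2$. Each probabilistic bound below holds for all $j$ simultaneously, with probability at least $1-Ce^{-d}$. By (T5), we may assume that the design matrices of $\mathcal B_2$ and $\mathcal B_3$ have norm at most $\bar\sigma\sqrt n$.

*Conditional means.* Let $I_{ij}$ be the indicator in $\widehat{\mathbf J}_j$, and let $\pi_{ij}=\mathbb E(I_{ij}|X_i)\le2\bar f\epsilon$. Define $\bar{\mathbf J}_j$ like $\widehat{\mathbf J}_j$, with $\pi_{ij}$ in place of $I_{ij}$. Given the covariates, $g_j$ has mean $\widetilde{\mathbf J}_j\delta_j$, where
$$\widetilde{\mathbf J}_j=\frac1n\sum_{i\in\mathcal B_3}\Big\{\int_0^1f_j(X_i^\top\mathbf\Gamma_{*j}+sX_i^\top\delta_j|X_i)\,ds\Big\}X_iX_i^\top.$$
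The weights in $\bar{\mathbf J}_j$ and $\widetilde{\mathbf J}_j$ lie in $[0,\bar f]$. They differ from $f_j(X_i)$ by at most $\bar f'(\epsilon+|X_i^\top\delta_j|)$. By Hölder's inequality and (T5),
$$\|\bar{\mathbf J}_j-\mathbf J_j\|+\|\widetilde{\mathbf J}_j-\mathbf J_j\|\le C\epsilon.\tag{S.5}$$

*Kernel fluctuations.* For $\mathcal S\subset\mathbb R^p$ with $\mathbb P(X\in\mathcal S)\le\varrho^2$, put
$$\mathbf V_j(\mathcal S)=\frac1{2n\epsilon}\sum_{i\in\mathcal B_2}\mathbf 1\{X_i\in\mathcal S\}(I_{ij}-\pi_{ij})X_iX_i^\top.$$
For unit $u$, the quantity $u^\top\mathbf V_j(\mathcal S)u$ is an average of centered i.i.d. variables. By Cauchy–Schwarz, their $l$th absolute moments, $l\ge2$, are at most
$$(2\epsilon)^{1-l}\bar f\varrho\,\{\mathbb E(u^\top X)^{4l}\}^{1/2}\le l!\,C^l\varrho\,\epsilon^{1-l}.$$
Now (T4) with $x=5d$ and the net in (T1) give
$$\|\mathbf V_j(\mathcal S)\|\le C(\sqrt{\varrho\epsilon}+\epsilon).\tag{S.6}$$

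We use (S.6) twice. First, $\widehat{\mathbf J}_j-\bar{\mathbf J}_j=\mathbf V_j(\mathbb R^p)$ has norm at most $C\sqrt\epsilon$. Since $\mathbf J_j\succeq\underline f\,\underline\sigma^2\mathbf I$, it follows with (S.5) that $\|\widehat{\mathbf J}_j^{-1}\|\le C$ and $\|\widehat{\mathbf J}_j^{-1}-\mathbf J_j^{-1}\|\le C\sqrt\epsilon$.

Second, let $\mathcal S_j=\{x:|x^\top\delta_j|>C_3\epsilon\sqrt{\log(1/\epsilon)}\}$. Choose $C_3$ so large that $\mathbb P(X\in\mathcal S_j)\le\epsilon^2$. Then $\|\mathbf V_j(\mathcal S_j)\|\le C\epsilon$.

*Decomposition.* We have $\mathbf\Gamma^\sharp-\mathbf\Gamma=\mathbf N^{(1)}+\mathbf N^{(2)}+\mathbf T$, where
$$\mathbf N^{(1)}_{*j}=-\widehat{\mathbf J}_j^{-1}(g_j-\widetilde{\mathbf J}_j\delta_j),\qquad\mathbf N^{(2)}_{*j}=\mathbf J_j^{-1}\mathbf V_j(\mathcal S_j^c)\delta_j,$$
$$\mathbf T_{*j}=\big\{\mathbf J_j^{-1}\mathbf V_j(\mathcal S_j)+(\widehat{\mathbf J}_j^{-1}-\mathbf J_j^{-1})\mathbf V_j(\mathbb R^p)+\widehat{\mathbf J}_j^{-1}(\bar{\mathbf J}_j-\widetilde{\mathbf J}_j)\big\}\delta_j.$$
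Each matrix in braces has norm at most $C\epsilon$. Hence $\|\mathbf T\|_{\rm F}\le C\sqrt r\,\epsilon^2$.

For $\mathbf N^{(1)}$, condition also on $\mathcal B_2$ and on the covariates of $\mathcal B_3$. For unit $u,v$, the variable $u^\top\mathbf N^{(1)}v$ is a sum of independent centered indicators with coefficients $-v_ju^\top\widehat{\mathbf J}_j^{-1}X_i/n$. The squares of these coefficients sum to at most $C/n$. Hoeffding's lemma and (T1) give $\|\mathbf N^{(1)}\|\le C\epsilon$.

For $\mathbf N^{(2)}$, condition instead on the covariates of $\mathcal B_2$. Then $u^\top\mathbf N^{(2)}v=\sum_{i,j}a_{ij}(I_{ij}-\pi_{ij})$, where
$$a_{ij}=\frac{v_j(u^\top\mathbf J_j^{-1}X_i)(X_i^\top\delta_j)\mathbf 1\{X_i\notin\mathcal S_j\}}{2n\epsilon},\qquad\sum_{i,j}a_{ij}^2\le\frac{C\log(1/\epsilon)}n.$$
For small $\epsilon$ we have $(1-\pi_{ij})/\pi_{ij}\ge\epsilon^{-1/2}$. So (T6) cancels the logarithm and gives $\mathbb Ee^{tu^\top\mathbf N^{(2)}v}\le e^{Ct^2/n}$. By (T1), $\|\mathbf N^{(2)}\|\le C\epsilon$. Take $\mathbf N=\mathbf N^{(1)}+\mathbf N^{(2)}$. $\square$

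### S.6. Proof of Lemma 5.1

Choose $\kappa$ with $\sin(\kappa z_\tau)=0$ and
$$80n\log n/k\le\kappa^2\le C_\tau n\log n/k.$$
This is possible because the first condition is void if $z_\tau=0$, and otherwise defines a lattice of spacing $\pi/|z_\tau|$. Put
$$\varphi_1(y)=\varphi(y)\{1+\kappa^{-1}\sin(\kappa y)\}.$$
This is a density with $\varphi/2\le\varphi_1\le1$ and $|\varphi_1'|\le2\|\varphi'\|_\infty+\|\varphi\|_\infty<1$.

(i) Two integrations by parts give
$$\Big|\int_{-\infty}^{z_\tau}\varphi_1-\tau\Big|=\varphi(z_\tau)\kappa^{-2}+O(\kappa^{-3}).$$
Since $\kappa^2\ge80\log n$, the distance $|z'-z_\tau|$ is of exact order $\kappa^{-2}$ for large $n$. Both claims follow.

(ii) Let $\mathbb E_0$ refer to $\xi_i\sim\varphi$, and put $y=\mathbf G\beta+\xi$. The likelihood ratio of $(\mathbf G,\beta,\xi)$ is
$$L=\sum_{S\subset\{1,\dots,n\}}L_S,\qquad L_S=\kappa^{-|S|}\prod_{i\in S}\sin(\kappa\xi_i).$$
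Twice the total variation distance equals $\mathbb E_0|\mathbb E_0(L|\mathbf G,y)-1|$. Let $\Omega=\{\|\mathbf G\|\le3\sqrt n\}$. By (T7), its complement contributes at most $2e^{-n/2}$. We split the nonempty sets $S$ at the size $s=k/(8\log n)$.

*Small sets.* Under $\mathbb E_0$, given $(\mathbf G,y)$, the vector $\xi$ is Gaussian with covariance $\mathbf G(\mathbf G^\top\mathbf G+n\mathbf I)^{-1}\mathbf G^\top$. On $\Omega$ this is at least $\mathbf G\mathbf G^\top/(10n)$. Expanding the sines into complex exponentials gives, on $\Omega$,
$$|\mathbb E_0(L_S|\mathbf G,y)|\le2^{-|S|}\sum_{v\in\{\pm1\}^S}\exp\Big(-\frac{\kappa^2\|\mathbf G_S^\top v\|_2^2}{20n}\Big).$$
Here $\|\mathbf G_S^\top v\|_2^2$ has the law of $|S|\chi_k^2$. For $|S|\le s$, the expectation of the right side is
$$\Big(1+\frac{\kappa^2|S|}{10n}\Big)^{-k/2}\le(1+|S|/s)^{-k/2}\le n^{-2|S|},$$
where we used $\log(1+x)\ge x/2$ on $[0,1]$. These sets contribute at most $\sum_{t\ge1}n^{-t}\le2/n$.

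*Large sets.* The $L_S$ are orthogonal under $\mathbb E_0$, and $n/\kappa^2\le s/10$. Hence
$$\mathbb E_0\Big(\sum_{|S|>s}L_S\Big)^2\le\sum_{t>s}\Big(\frac{en}{\kappa^2t}\Big)^t\le2(e/10)^s.$$
By Jensen's inequality, these sets contribute at most the square root of this bound.

Since $s\ge\sqrt n/(8\log n)$, all three contributions tend to zero uniformly in $k$. $\square$
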